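\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\s}{\mathbf{s}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}

\title{Emergent Segregation in Resource Selection with Homophilic Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Schelling Resource Selection Games, red and blue agents choose among accessible resources, such as schools, and want a $\tau$-fraction of the users of their resource to share their color. Improving moves are known to converge. We ask how segregated the outcome is if the agents start out integrated and play best responses in random order.

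We give a tight lower bound that depends on the accessibility graph only through the number of options per agent. Let each agent be red independently with probability $p\le\frac12$, and let $\tau>p$ and $\tau\ge1-p$. Suppose that resources are large on average and that each initially hosts a constant share of the agents who can access it. If agents have $d$ options, then the expected dissimilarity index reaches $1-2^{1-d}-o(1)$. This holds for impact-blind and for impact-aware agents. The bound carries over to the final equilibrium if the agents are impact-blind or $p=\frac12$, and a weaker constant bound does so otherwise. No argument about all equilibria can show this, since almost integrated equilibria exist on some graphs.

If, moreover, all resources have superlogarithmic size and all agents have at least two options, then $\tau=p$ is a sharp threshold. Segregation in the final equilibrium vanishes below it and is bounded away from zero above it.
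\end{abstract}

\section{Introduction}

The lasting message of Schelling's model \citep{schelling} is that mild individual preferences can turn a mixed population into a segregated one. School choice is a natural place to look for this effect. Families can change schools without moving house, and schools are indeed often more segregated than the neighborhoods they serve \citep{burgess}.

\citet{ghkls} introduced a game for this situation. A bipartite graph specifies which resources each agent can access, and an agent is content if at least a $\tau$-fraction of the users of her resource have her color. The existence and computation of equilibria in this game are by now well understood \citep{ghkls,alimi}. But these results do not say whether the game produces the phenomenon that motivated it. Does choice segregate a population that starts out integrated, and by how much? Gadea Harder et al.\ also ask for measures that desegregate schools. The obvious lever in their model is the accessibility graph, so can well-designed catchment areas preserve both choice and integration?

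Two obstacles stand in the way of an answer. First, some graphs admit almost integrated equilibria, so one has to understand which equilibria the agents reach. Second, the random imbalance that sets the process off is tiny. A school with $N$ pupils deviates from the average composition by about $\sqrt N$ pupils, and this is overwritten when a vanishing fraction of the families has moved. From then on, schools may overtake each other repeatedly, in a pattern that depends on the whole graph.

We show that there is nevertheless a simple answer. Up to small errors, the set of resources on which red agents are overrepresented performs a local search for a large cut of the agents' option sets. It starts as a random cut, and the value of a random cut is the same on all graphs with the same agent degrees.

\subsection{Model and Notation}

We use the \emph{Schelling Resource Selection Game} of \citet{ghkls}. A bipartite \emph{accessibility graph} $G$ without isolated nodes connects a set $A$ of $n$ agents to a set $Q$ of $k\le n$ resources. Agent $a$ has the \emph{options} $X(a)\subseteq Q$, and resource $q$ is accessible to the agents $Y(q)\subseteq A$. Let $d_a=|X(a)|$ and $\Delta_q=|Y(q)|$, and let $N=n/k$ be the average resource size. There are $r$ red and $b$ blue agents, and $\rho=r/n$. A \emph{profile} $\s$ assigns an option to each agent. It determines the numbers $R_q$ and $B_q$ of red and blue users of $q$, the load $L_q=R_q+B_q$, and, if $L_q>0$, the red fraction $x_q=R_q/L_q$.

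Agent $a$ \emph{perceives} a red fraction $x_q^a$ at each option $q$. If the agents are \emph{impact-aware}, or if $q$ is empty, this is the red fraction of the set consisting of $a$ and the users of $q$. If the agents are \emph{impact-blind} and $q$ is not empty, then $x_q^a=x_q$. Given the tolerance threshold $\tau\in[0,1]$, a red agent \emph{rates} $q$ at $\min\{\tau,x_q^a\}$ and a blue agent at $\min\{\tau,1-x_q^a\}$. Her utility is the rating of her current resource, and an \emph{improving move} is a switch to an option with a higher rating. A profile without improving moves is an impact-aware equilibrium (IAE) or an impact-blind equilibrium (IBE), respectively. Every impact-blind improving move is also an impact-aware one. Statements that do not name a variant hold for both.

\paragraph{Dynamics.} In the \emph{random best response dynamics}, each agent is activated by an independent Poisson clock of rate $1$. Thus the next active agent is always uniformly random, and by time $t$ each agent has been activated $t$ times in expectation. An active agent stays if she has no improving move. Otherwise, she switches to an option of highest rating. Ties are broken by any fixed, possibly randomized, rule that may depend on the agent, the colors, and the current profile. We write $\s_t$ for the profile at time $t$. All sequences of improving moves are finite \citep{alimi}, so the dynamics almost surely stop in an equilibrium $\s_\infty$.

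\paragraph{Initial profiles.} For $\lambda\ge1$, a profile is \emph{$\lambda$-balanced} if $\Delta_q\le\lambda(L_q+1)$ for all $q$. That is, each resource hosts roughly a $1/\lambda$-share, or more, of the agents who can access it. Every graph has such a profile for $\lambda=\max_a d_a$: split each agent evenly among her options and round this fractional assignment using the integrality of flows. In an \emph{integrated start} with minority share $p\in(0,\frac12]$, the graph $G$ and the profile $\s_0$ are fixed first, for example by a zoning plan. Then each agent is colored red independently with probability $p$.

\paragraph{Segregation.} We use the standard measure of the empirical literature, the \emph{dissimilarity index} \citep{duncan,massey}
\[
D(\s)=\frac12\sum_{q\in Q}\left|\frac{R_q}{r}-\frac{B_q}{b}\right|,
\]
with $D=0$ if $rb=0$. It is $0$ if all used resources have the same composition and $1$ if the two colors never meet. Our bounds are stated in terms of
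\[
\kappa(G)=\frac1n\sum_{a\in A}\left(1-2^{1-d_a}\right).
\]

\subsection{Related Work}

\citet{ghkls} prove that impact-blind dynamics converge for all $\tau$ and that impact-aware dynamics converge for $\tau\le\frac12$. They also determine the Price of Anarchy. \citet{alimi} find a log-multinomial potential that gives convergence within $O(n^3)$ moves for all $\tau$. Variants with single-peaked utilities \citep{zeiler} and with agents who seek the other type \citep{bakers} have been studied as well. The game is closely related to Hedonic Diversity Games \citep{bredereck} and Schelling Games \citep{chauhan}. The known results on the resource selection game concern stability and welfare, and do not bound the segregation that the dynamics create.

Rigorous results on emergent segregation fall into two main groups. The first lets agents make rare mistakes and characterizes the stochastically stable states \citep{young,zhang}. The second, to which this paper belongs, analyzes unperturbed dynamics from a random start. It was initiated by \citet{brandt} for the ring and continued for rings and grids by, among others, \citet{barmpalias} and \citet{immorlica}. These proofs rely on the geometry of the graph. Models with large neighborhoods between which agents can move freely were solved by \citet{grauwin} and \citet{durrett}. Closest in spirit are Schelling-type models of school choice with spatial constraints, which have been explored by simulation \citep{stoica,sage}. We are not aware of an earlier tight bound on emergent segregation that allows an arbitrary access structure.

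Our proof uses a known idea from the analysis of continuous-time best response dynamics, namely to differentiate the value of the best responses while holding the maximizers fixed \citep{harris,hofbauer}. Viewing level sets as cuts is familiar from total variation minimization \citep{chambolle}.

\subsection{Our Contribution}

Our main result, Theorem~\ref{thm:main}, concerns $\lambda$-balanced integrated starts with $\tau>p$ and $\tau\ge1-p$. For groups of equal size, this means any $\tau>\frac12$. We show that on every graph the expected dissimilarity index reaches
\[
\kappa(G)-O\bigl(\lambda N^{-1/20}\bigr).
\]
The bound also holds in the final equilibrium if the agents are impact-blind or if $p=\frac12$. In the remaining case, we prove it for the final equilibrium with $4p^2(1-p)^2\kappa(G)^2$ in place of $\kappa(G)$. For example, take two equal groups with $\tau=0.51$, bounded $\lambda$, and $N\to\infty$. Then two, three, or four options per family yield an expected index of at least $0.5$, $0.75$, or $0.875$ in the limit, however the catchment areas are drawn. The number of resources is unrestricted and their sizes may differ arbitrarily.

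We derive this from a bound for arbitrary colorings (Theorem~\ref{thm:general}), which also applies to populations that are segregated to begin with. If all agents have a choice, $\lambda$ is bounded, and all initial loads are superlogarithmic in $k$, we show that the onset of segregation is exactly at $\tau=p$ (Theorem~\ref{thm:threshold}). Finally, the constant $1-2^{1-d}$ is optimal for every $d$ (Theorem~\ref{thm:tight}), and some graphs with two options per agent have equilibria whose index is arbitrarily close to $0$ (Theorem~\ref{thm:integrated}).

\section{Persistence of Segregation}\label{sec:persist}

We first show that improving moves cannot undo segregation. For a \emph{level} $\theta\in[0,1]$, give each red agent the weight $c_a=1-\theta$ and each blue agent the weight $c_a=-\theta$. The \emph{surplus} of $q$ is the total weight $y_q=R_q-\theta L_q$ of its users. Let
\[
\Phi_\theta(\s)=\sum_{q\in Q}\max\{y_q,0\}.
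\]
For $\theta=\rho$, the surpluses sum to zero and $y_q=n\rho(1-\rho)(R_q/r-B_q/b)$. Hence
\begin{equation}\label{eq:D}
\Phi_\rho(\s)=n\rho(1-\rho)D(\s),
\end{equation}
which is also true if $rb=0$.

\begin{lemma}\label{lem:monotone}
An impact-blind improving move does not decrease $\Phi_\theta$ for any $\theta$. An impact-aware improving move does not decrease $\Phi_{1/2}$.
\end{lemma}
\begin{proof}
Let $a$ make an impact-blind improving move from $q$ to $q'$. By convexity, the term of $q$ changes by at least $-c_a\one[y_q>0]$. If $q'$ was empty, its term grows by $\max\{c_a,0\}$, which makes up for this. Otherwise its term changes by at least $c_a\one[y_{q'}>0]$. This also suffices, since $x_{q'}>x_q$ if $a$ is red and $x_{q'}<x_q$ if $a$ is blue.

The second claim is the majority potential of \citet{ghkls}, because $2\Phi_{1/2}+b=\sum_q\max\{R_q,B_q\}$. Indeed, the presence of an agent raises $\max\{R_q,B_q\}$ exactly if her color has a strict majority at $q$, and an improving agent who has a strict majority keeps one.
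\end{proof}

For the remaining case we use the following result of \citet[Lemma~1 and Theorem~5]{alimi}: for every $\tau$, each impact-aware improving move decreases $\sum_q\ln\binom{L_q}{R_q}$.

\begin{lemma}\label{lem:entropy}
If improving moves lead from $\s$ to $\s'$, then $D(\s')\ge4\rho^2(1-\rho)^2D(\s)^2-\frac{\ln(N+1)}{N}$.
\end{lemma}
\begin{proof}
We may assume $0<\rho<1$. With the binary entropy $\mathrm{Ent}$ and the binary relative entropy $\mathrm{KL}$, let
\[
I=\sum_q\frac{L_q}{n}\mathrm{KL}(x_q\|\rho)=\mathrm{Ent}(\rho)-\sum_q\frac{L_q}{n}\mathrm{Ent}(x_q).
\]
We have $0\le L_q\mathrm{Ent}(x_q)-\ln\binom{L_q}{R_q}\le\ln(L_q+1)$. The cited result and the concavity of the logarithm therefore give $I(\s')\ge I(\s)-\ln(N+1)/N$. Next, $\sum_q\frac{L_q}{n}|x_q-\rho|=2\rho(1-\rho)D$ by \eqref{eq:D}. The standard bounds $2(x-\rho)^2\le\mathrm{KL}(x\|\rho)\le\frac{(x-\rho)^2}{\rho(1-\rho)}$ thus yield $8\rho^2(1-\rho)^2D^2\le I\le2D$. Apply the lower bound to $\s$ and the upper bound to $\s'$.
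\end{proof}

\section{Emergence of Segregation}\label{sec:emerge}

In this section we show that the dynamics increase $\Phi_\theta$. For $S\subseteq Q$, define
\[
F(S)=\sum_{a\in A}\max_{q\in X(a)}c_a\one[q\in S],
\qquad\text{and let}\qquad
\Phi_\theta^*(\s)=F(\{q: y_q>0\}).
\]
For $S=\{q:y_q>0\}$, the value $\Phi_\theta(\s)$ is the total weight of the agents on $S$. So if $r'$ red agents outside $S$ have an option in $S$, and $b'$ blue agents on $S$ have an option outside $S$, then
\begin{equation}\label{eq:star}
\Phi^*_\theta(\s)=\Phi_\theta(\s)+(1-\theta)r'+\theta b'.
\end{equation}

The intuition is as follows. Suppose that $1-\tau<\theta<\tau$ and that $q$ is the only resource with red fraction $\theta$. Among the agents in $Y(q)$, it attracts the red ones with no option in $S$ and the blue ones whose other options all lie in $S$. Its surplus therefore drifts at rate $F(S\cup\{q\})-F(S)$. So resources tend to cross the level in the direction that increases $F$, while $\Phi_\theta$ drifts towards $F(S)$.

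This argument ignores crossings against the drift and the interaction of resources that are close to the level at the same time. We handle both by smoothing $F$ over a window of red fractions. The window starts with width zero, so that it resolves the initial imbalance of even the largest resources. It then grows linearly, so that single moves soon stop mattering.

\subsection{Arbitrary Colorings}

Throughout this subsection, we fix the colors, a $\lambda$-balanced profile $\s_0$, a level $\theta\ge0$, and a number $\varepsilon$ such that
\begin{equation}\label{eq:assume}
0<\varepsilon\le\min\{\tfrac13,\tau-\theta\},
\qquad\text{and}\qquad
\theta\ge1-\tau\ \text{ or every blue agent has only one option.}
\end{equation}
All hidden constants in this subsection are absolute. Set
\[
T=\ln\frac1\varepsilon,\qquad \eta=\frac{\varepsilon^3}{\lambda^2},\qquad w=\eta t\quad\text{for }0<t\le T.
\]
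Then $1\le T\le T^2\le1/\varepsilon$ and $w\le\varepsilon$.

Let $h(\xi)=3\xi^2-2\xi^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Let $H(\xi)=\int_0^\xi h$ and $g(\xi)=\xi h(\xi)-H(\xi)$. Then $H$ is convex with $0\le H(\xi)\le\max\{\xi,0\}$. Also $g'(\xi)=\xi h'(\xi)$ and $0\le g\le\frac12$. Both $h'$ and $g'$ are nonnegative and Lipschitz, and they vanish outside $(0,1)$.

We measure positions in the window by $\xi_q=(x_q-\theta)/w$ and $\xi_q^a=(x_q^a-\theta)/w$, with $\xi_q=0$ if $q$ is empty. Thus $y_q=wL_q\xi_q$. The smoothed versions of $\Phi_\theta$ and $\Phi^*_\theta$ are
\[
\Psi(t,\s)=\sum_{q}wL_qH(\xi_q)
\qquad\text{and}\qquad
V(t,\s)=\sum_{a}\max_{q\in X(a)}c_ah(\xi_q^a)-\eta\sum_qL_qg(\xi_q).
\]

Let $\pi_a(q)$ be the probability that $a$, if activated in the current profile, picks $q$, either by staying or by moving. The \emph{drift} of a function $f(t,\s)$ is $\cL f=\partial_tf+\cJ f$. Here $\partial_t$ is the right derivative and
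\[
\cJ f(t,\s)=\sum_a\sum_{q\in X(a)}\pi_a(q)\bigl(f(t,(q,\s_{-a}))-f(t,\s)\bigr),
\]
where $(q,\s_{-a})$ arises from $\s$ by placing $a$ on $q$. There are finitely many profiles. So if $f$ is piecewise smooth and continuous in $t>0$, then $\E f(t,\s_t)$ is locally Lipschitz and has derivative $\E\,\cL f(t,\s_t)$ almost everywhere. With $m_q=\sum_a\pi_a(q)c_a$ and $\ell_q=\sum_a\pi_a(q)$, we have
\begin{equation}\label{eq:flow}
\cJ y_q=m_q-y_q\qquad\text{and}\qquad\cJ L_q=\ell_q-L_q.
\end{equation}
Finally, we define the \emph{loss} of resource $q$ as $\Gamma_q=\max\{-Z_q,0\}+U_q$, where
\[
Z_q=\sum_{a\in Y(q)}\pi_a(q)\,c_a\,\cL[h(\xi_q^a)]-\eta\,\cL[L_qg(\xi_q)],
\qquad
U_q=\sum_{a\in Y(q)}|h(\xi_q^a)-h(\xi_q)|.
\]

The next lemma says that, up to the losses, $V$ does not decrease and $\Psi$ is pulled up towards $V$.

\begin{lemma}\label{lem:drift}
For $0<t\le T$, we have $\cL V\ge-\sum_q\Gamma_q$ and $\cL\Psi\ge V-\Psi-wn-\sum_q\Gamma_q$.
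\end{lemma}
\begin{proof}
For a red agent, $c_ah(\xi^a_q)$ is a nondecreasing function of her rating of $q$, because $\theta+w\le\tau$. The same is true for a blue agent if $\theta\ge1-\tau$, and otherwise she has only one option. Hence every agent satisfies
\begin{equation}\label{eq:max}
\max_{q\in X(a)}c_ah(\xi_q^a)=\sum_{q\in X(a)}\pi_a(q)c_ah(\xi_q^a).
\end{equation}
Fix $(t,\s)$. Let $\tilde V$ arise from $V$ by replacing each maximum with the right side of \eqref{eq:max}, with the numbers $\pi_a(q)$ frozen at their values in $\s$. Then $\tilde V\le V$ for all times and profiles, with equality at $(t,\s)$. So at this point $\cL V\ge\cL\tilde V=\sum_qZ_q$, which gives the first claim.

By convexity, $H(\xi')\ge h(\xi)\xi'-g(\xi)$, with equality for $\xi'=\xi$. Hence the quantities of any other profile $\s'$ satisfy $wL_q'H(\xi_q')\ge h(\xi_q)y_q'-wg(\xi_q)L_q'$, and equality holds for $\s'=\s$. With \eqref{eq:flow}, this gives
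\[
\cJ\Psi\ge\sum_q\bigl(h(\xi_q)m_q-wg(\xi_q)\ell_q\bigr)-\Psi.
\]
Moreover, $\partial_t\Psi=-\eta\sum_qL_qg(\xi_q)$ and $\sum_q\ell_q=n$. By \eqref{eq:max}, the sum $\sum_qh(\xi_q)m_q$ differs from the first sum in $V$ by at most $\sum_qU_q$. The second claim follows.
\end{proof}

We can now treat each resource on its own, which is why the structure of $G$ plays no role. In the next two lemmas we fix $q$ and drop it from the notation.

\begin{lemma}\label{lem:local}
For $0<t\le T$ and every profile, the following hold.
\begin{enumerate}
\item[(a)] If $L\ge2$, then $\Gamma=O\bigl(\eta\Delta+w\Delta^2/L+\Delta^2/(wL)^2\bigr)$.
\item[(b)] If $|y|\ge w\Delta+2$, then $\Gamma\le\eta\Delta$.
\item[(c)] Let $W=\sum_{a\in Y(q)}|\partial_th(\xi^a)|+\eta L|\partial_tg(\xi)|$. Then $\Gamma\le W+O(\Delta^2)$ and $W=O(\Delta/t)$. The integral of $W$ over any time interval in which the users of $q$ do not change is at most $2\Delta$.
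\end{enumerate}
\end{lemma}
\begin{proof}
Only moves into or out of $q$ affect $L$, $\xi$, and the $\xi^a$. Their total rate is at most $\Delta$.

(a) Let $\delta=1/(wL)$. Then $|\xi^a-\xi|\le\delta$ and $\Delta\delta\ge1$. Suppose that agent $a'$ joins ($\sigma=1$) or leaves ($\sigma=-1$) a set of $M$ agents with red fraction $z$. This changes the fraction by $\sigma(c_{a'}+\theta-z)/(M+\sigma)$. The sets that define $x$ and $x^a$ have $M\in\{L,L+1\}$ and $z=\theta+w\xi+O(1/L)$. So when $a'$ joins or leaves $q$, each of $\xi$ and $\xi^a$ changes by $O(\delta)$, and more precisely by
\[
\sigma\delta(c_{a'}-w\xi)+O(\delta^2).
\]
The only exception is that $\xi^a$ does not change if $a'=a$ and agents are impact-aware. Apart from this exception, Taylor's theorem shows for $f\in\{h,g\}$ that $f(\xi)$ and $f(\xi^a)$ both change by $f'(\xi)\sigma\delta(c_{a'}-w\xi)+O(\delta^2)$. For fixed $a$, the exception has rate at most $1$ and causes an error of $O(\delta)=O(\Delta\delta^2)$.

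By \eqref{eq:flow} and $y=wL\xi$, the rate-weighted sum of $\sigma(c_{a'}-w\xi)$ over all these moves is
\[
\cJ y-w\xi\,\cJ L=m-w\xi\ell.
\]
For the time derivative, note that $1/t=\eta L\delta$ and that $\xi\mapsto\xi f'(\xi)$ is Lipschitz. Hence $\partial_tf(\xi)$ and $\partial_tf(\xi^a)$ both equal $-f'(\xi)\delta\eta\xi L+O(\Delta\delta^2)$. Writing $u=m-\eta\xi L$, we conclude that $\cL[f(\xi)]$ and $\cL[f(\xi^a)]$ both equal
\[
f'(\xi)\,\delta\,(u-w\xi\ell)+O(\Delta\delta^2).
\]
Furthermore, $\cL[Lg(\xi)]=L\,\cL[g(\xi)]+O(\Delta)$. Since $g'(\xi)=\xi h'(\xi)$, we obtain
\[
Z=h'(\xi)\,\delta\,u\,(u-w\xi\ell)+O(\eta\Delta+\Delta^2\delta^2).
\]
Now $u(u-w\xi\ell)\ge-(w\xi\ell)^2/4$, where $\ell\le\Delta$, and $h'(\xi)=0$ unless $0<\xi<1$. So the first term is at least $-O(w\Delta^2/L)$. Finally, $U=O(\Delta\delta)=O(\Delta^2\delta^2)$.

(b) Consider the sets that define $x$ and the $x^a$, before or after one move. Each has size at most $\Delta$ and a surplus within $2$ of $y$. So their positions in the window are all at least $1$ or all negative. Hence $U=0$, and the only nonzero term of $Z$ is $-\eta g(\xi)\cJ L$.

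(c) The terms of $Z$ that come from $\cJ$ sum to $O(\Delta^2)$, and $U\le\Delta$. The bound on $W$ follows from $\partial_tf(\xi)=-\xi f'(\xi)/t$. While the users of $q$ are fixed, $g(\xi)$ and each $h(\xi^a)$ are monotone in $t$ with values in $[0,1]$. This bounds the integral.
\end{proof}

\begin{lemma}\label{lem:loss}
Let $K=1+|y(\s_0)|$. Then
\[
\E\int_0^T\Gamma(t,\s_t)\,dt=O\left(\frac{\varepsilon\Delta}{\lambda}+\frac{\lambda^6}{\varepsilon^8}\cdot\frac{\Delta}{K}\right).
\]
\end{lemma}
\begin{proof}
We split the integral at $t_1=K/(8\Delta)$. Since $K\le2\Delta$, we have $t_1\le\frac14<T$.

\noindent\textbf{Phase 1 ($t\le t_1$):} Let $\nu$ be the number of activations of agents in $Y(q)$ during this phase. It is Poisson with mean $K/8$. By Lemma~\ref{lem:local}(c), the integral over the phase is always $O(\Delta(K+\nu))$. If $K<8$, its expectation is therefore $O(\Delta/K)$.

Let $K\ge8$. By the exponential tail bound for $\nu$, the event $\nu>K/2$ contributes $O(\Delta/K)$ to the expectation. If $\nu\le K/2$, then $|y|\ge K/2-1\ge K/8+2\ge w\Delta+2$ throughout the phase. Then the integral is at most $\eta\Delta$ by Lemma~\ref{lem:local}(b).

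\noindent\textbf{Phase 2 ($t_1\le t\le T$):} Here $1/t\le8\Delta$, so $\Gamma=O(\Delta^2)$ by Lemma~\ref{lem:local}(c). Let $\Lambda=4\lambda/\varepsilon$. If $\Delta<2\Lambda$, the integral over the phase is $O(\Lambda^2T)$.

Let $\Delta\ge2\Lambda$. Then $q$ has at least $\Delta/\lambda-1\ge\Delta/(2\lambda)$ initial users. The number of them who are not activated by time $T$ is binomial with mean at least $\varepsilon\Delta/(2\lambda)=2\Delta/\Lambda$. By Chernoff's bound, $L\ge\Delta/\Lambda\ge2$ holds on all of $[0,T]$, except with probability at most $e^{-\Delta/(4\Lambda)}$. The exceptional event contributes $O(\Delta^2Te^{-\Delta/(4\Lambda)})=O(\Lambda^2T)$. Outside of it, Lemma~\ref{lem:local}(a) bounds the integral by a constant times
\[
\int_{t_1}^T\left(\eta\Delta+\eta t\Lambda\Delta+\frac{\Lambda^2}{\eta^2t^2}\right)dt
=O\left(\eta T^2\Lambda\Delta+\frac{\Lambda^2}{\eta^2}\cdot\frac\Delta K\right).
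\]
This dominates all earlier contributions, because $T\le\eta^{-2}$ and $K\le2\Delta$. It remains to note that $\eta T^2\Lambda\le4\varepsilon/\lambda$ and $\Lambda^2/\eta^2=16\lambda^6/\varepsilon^8$.
\end{proof}

\begin{theorem}\label{thm:general}
Consider any accessibility graph, any coloring, and any $\lambda$-balanced profile $\s_0$. If \eqref{eq:assume} holds, then for all $0<t\le\ln(1/\varepsilon)$ the random best response dynamics satisfy
\[
\E\,\Phi_\theta(\s_t)\ge(1-e^{-t})\,\Phi^*_\theta(\s_0)-O\Biggl(\varepsilon n+\frac{\lambda^6}{\varepsilon^8}\sum_{q\in Q}\frac{\Delta_q}{1+|y_q(\s_0)|}\Biggr).
\]
\end{theorem}
\begin{proof}
Let $\gamma(t)=\E\sum_q\Gamma_q(t,\s_t)$ and $\bar\gamma=\int_0^T\gamma$. Since $\sum_q\Delta_q\le\lambda(n+k)\le2\lambda n$, Lemma~\ref{lem:loss} shows that $\bar\gamma$ is within the claimed error term.

As $t\to0$, we have $\Pr[\s_t=\s_0]\to1$, and $h(\xi_q^a)\to\one[x_q^a>\theta]$ in the profile $\s_0$. Counting herself can only shift an agent's perception towards her own color, so $c_a\one[x_q^a>\theta]\ge c_a\one[y_q>0]$. As $V$ is bounded, we get $\lim_{t\to0}\E V(t,\s_t)\ge\Phi^*_\theta(\s_0)-\eta n$. The first part of Lemma~\ref{lem:drift} now gives
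\[
\E V(t,\s_t)\ge\Phi_\theta^*(\s_0)-\varepsilon n-\bar\gamma\qquad\text{for all }0<t\le T.
\]
By the second part, the nonnegative function $\psi(t)=\E\Psi(t,\s_t)$ satisfies, almost everywhere,
\[
(e^t\psi(t))'\ge e^t\bigl(\Phi^*_\theta(\s_0)-2\varepsilon n-\bar\gamma-\gamma(t)\bigr).
\]
Integration yields $\psi(t)\ge(1-e^{-t})\Phi^*_\theta(\s_0)-2\varepsilon n-2\bar\gamma$. The theorem follows from $\Psi\le\Phi_\theta$.
\end{proof}

For $\theta=\rho$ and $t=T$, equations \eqref{eq:D} and \eqref{eq:star} give the theorem a direct meaning. Up to the error term, the expected dissimilarity index grows from $D(\s_0)$ to at least $D(\s_0)+r'/r+b'/b$. Choice thus adds to whatever segregation the initial zoning already has.

\subsection{Integrated Starts}

From now on $\theta=p$, and hidden constants may depend on $p$ and $\tau$.

\begin{lemma}\label{lem:random}
A $\lambda$-balanced integrated start satisfies
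\begin{enumerate}
\item[(a)] $\E\sum_q\Delta_q/(1+|y_q(\s_0)|)=O(\lambda nN^{-9/20})$,
\item[(b)] $\E\,\Phi^*_p(\s_0)=p(1-p)n\,\kappa(G)+O(\lambda nN^{-1/2})$,
\item[(c)] $\E\max_\s|\Phi_p(\s)-p(1-p)nD(\s)|=O(\sqrt n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Here $L_q$ and $y_q$ refer to $\s_0$. By concavity, $\sum_q(L_q+1)^\alpha\le k(N+1)^\alpha=O(nN^{\alpha-1})$ for $0<\alpha<1$. Let $\beta_q=(L_q+1)^{-1/2}$.

(a) The surplus $y_q$ takes $L_q+1$ values with spacing $1$, each with probability $O(\beta_q)$. So the expected term of $q$ is $O(\Delta_q\beta_q\ln(L_q+2))=O(\lambda(L_q+1)^{11/20})$. Now sum over $q$.

(b) Condition on the color of $a$. The surpluses of different resources are independent, and $\Pr[y_q>0]=\frac12+O(\beta_q)$ by the Berry--Esseen theorem. If $a$ is red, she contributes $1-p$ when some option has positive surplus. If she is blue, she contributes $-p$ when all her options do. In all other cases she contributes $0$. Her expected contribution is therefore
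\[
p(1-p)(1-2^{-d_a})-(1-p)p\,2^{-d_a}+O\Bigl(\sum_{q\in X(a)}\beta_q\Bigr).
\]
The errors sum to $O(\sum_q\Delta_q\beta_q)=O(\lambda nN^{-1/2})$.

(c) We have $|\Phi_p-\Phi_\rho|\le n|\rho-p|$ and $|\rho(1-\rho)-p(1-p)|\le|\rho-p|$. So by \eqref{eq:D} the maximum is at most $2n|\rho-p|$, and $\E|\rho-p|\le n^{-1/2}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<p\le\frac12$, $\tau>p$, and $\tau\ge1-p$. There is a constant $C=C(p,\tau)$ such that, on every accessibility graph $G$ and from every $\lambda$-balanced integrated start, the random best response dynamics satisfy the following, where $\varepsilon_0=\lambda N^{-1/20}$.
\begin{enumerate}
\item[(a)] For $\varepsilon_0\le\varepsilon\le1$ and $T=\ln(1/\varepsilon)$, we have $\E D(\s_T)\ge\kappa(G)-C\varepsilon$.
\item[(b)] If the agents are impact-blind or $p=\frac12$, then $\E D(\s_\infty)\ge\kappa(G)-C\varepsilon_0$.
\item[(c)] In all cases, $\E D(\s_\infty)\ge4p^2(1-p)^2\kappa(G)^2-C\varepsilon_0$.
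\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $\varepsilon$ and $\varepsilon_0$ are at most $\min\{\frac13,\tau-p\}$, since otherwise the claims are trivial for large $C$. Then \eqref{eq:assume} holds for $\theta=p$. Apply Theorem~\ref{thm:general} with $t=T$ to each coloring and average. By Lemma~\ref{lem:random},
\[
\E D(\s_T)\ge(1-\varepsilon)\kappa(G)-O\bigl(\varepsilon+\lambda^7\varepsilon^{-8}N^{-9/20}+\lambda N^{-1/2}\bigr).
\]
As $\varepsilon^9\ge\lambda^9N^{-9/20}$, the error is $O(\varepsilon)$. This proves (a).

Now take $\varepsilon=\varepsilon_0$. Under the assumption of (b), Lemma~\ref{lem:monotone} gives $\Phi_p(\s_\infty)\ge\Phi_p(\s_T)$. So (b) follows from (a) and Lemma~\ref{lem:random}(c). Part (c) follows from (a), Lemma~\ref{lem:entropy}, Jensen's inequality, and $\E|\rho-p|\le n^{-1/2}$.
\end{proof}

\section{The Tolerance Threshold}\label{sec:threshold}

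We now turn to more tolerant agents. It turns out that segregation sets in as soon as the minority asks for more than its share of the population, even if the majority is content with the initial profile.

\begin{theorem}\label{thm:threshold}
Fix $0<p\le\frac12$, $\tau$, and $\lambda$. Consider a sequence of $\lambda$-balanced integrated starts in which every agent has at least two options and $\min_qL_q(\s_0)/\ln(2k)\to\infty$. Under the random best response dynamics,
\begin{enumerate}
\item[(a)] if $\tau<p$, then $\E D(\s_\infty)\to0$, and
\item[(b)] if $\tau>p$, then $\liminf\E D(\s_\infty)\ge c$ for some $c=c(p,\tau,\lambda)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Note that $N\to\infty$. By Hoeffding's inequality and a union bound, with high probability all initial red fractions are within $o(1)$ of $p$. In this event $D(\s_0)=o(1)$. If $\tau<p$, then also every agent has utility $\tau$, so nobody moves. This proves (a).

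For $\tau\ge1-p$, part (b) follows from Theorem~\ref{thm:main}(c) and $\kappa(G)\ge\frac12$. So let $\tau>p$ and $\zeta=1-p-\tau>0$. Let $G'$ arise from $G$ by restricting each blue agent to her initial resource. Run the dynamics on $G$ and on $G'$ with the same clocks and the same tie-breaking for red agents. The two runs agree as long as all blue fractions are at least $\tau$.

We claim that with high probability they agree until time $t_0=\zeta/(16\lambda)$. Consider a resource $q$ with initial load $L$. The number of activations in $Y(q)$ by time $t_0$ is Poisson with mean at most $2\lambda Lt_0=\zeta L/8$. By Chernoff's bound and a union bound, with high probability every resource sees at most $\zeta L/4$ such activations and starts with at least $(1-p-\zeta/4)L$ blue users. Then until time $t_0$ its blue fraction is at least
\[
\frac{1-p-\zeta/2}{1+\zeta/4}\ge1-p-\frac{3\zeta}4>\tau,
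\]
which proves the claim.

On $G'$, the profile $\s_0$ is still $\lambda$-balanced, and \eqref{eq:assume} eventually holds for $\theta=p$ and $\varepsilon=\lambda N^{-1/20}$. Degrees in $G'$ are at most those in $G$, so by Lemma~\ref{lem:random}(a) the error term of Theorem~\ref{thm:general} has expectation $o(n)$. The calculation for Lemma~\ref{lem:random}(b) shows that, on $G'$,
\[
\E\,\Phi_p^*(\s_0)=p(1-p)\sum_a\left(1-2^{-d_a}-\tfrac12\right)+o(n)\ge\tfrac14p(1-p)n-o(n).
\]
Theorem~\ref{thm:general} and Lemma~\ref{lem:random}(c) give $\E D(\s_{t_0})\ge\frac14(1-e^{-t_0})-o(1)$ on $G'$, and by the claim also on $G$. Lemma~\ref{lem:entropy} and Jensen's inequality then yield (b) with $c=\frac14p^2(1-p)^2(1-e^{-t_0})^2$.
\end{proof}

For groups of equal size, this gives a jump. Under the assumptions of Theorem~\ref{thm:threshold} and with $d$ options per agent, the final expected index is $o(1)$ for every $\tau<\frac12$. By Theorem~\ref{thm:main}(b), it is at least $1-2^{1-d}-o(1)$ for every $\tau>\frac12$.

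\section{Equilibrium Segregation}\label{sec:tight}

Finally, we show that the constant in Theorem~\ref{thm:main}(a) and (b) cannot be increased, and that no such bound holds for all equilibria.

\subsection{A Matching Upper Bound}

\begin{theorem}\label{thm:tight}
Let $2\le d\le k$, and let $G$ have the same number of agents with option set $X$ for every $d$-element set $X\subseteq Q$. If the agents are red independently with probability $p$, then
\[
\E\max_\s D(\s)\le1-2^{1-d}+O\bigl(d^2/k+N^{-1/2}\bigr).
\]
\end{theorem}
\begin{proof}
By \eqref{eq:star}, every profile satisfies $\Phi_p(\s)\le\max_{S\subseteq Q}F(S)$. For fixed $S$, the value $F(S)$ is a sum of $n$ independent terms in $[-1,1]$. The term of $a$ has mean $p(1-p)$ if $X(a)$ meets both $S$ and $Q\setminus S$, and mean $0$ otherwise.

Let $z=|S|/k$. A sample of $d$ resources drawn with replacement meets both sides with probability $1-z^d-(1-z)^d\le1-2^{1-d}$. Drawing without replacement changes this by at most $d^2/k$. Hence $\E F(S)\le p(1-p)n(1-2^{1-d}+d^2/k)$. By Hoeffding's inequality and a union bound over the $2^k$ sets, $\E\max_S(F(S)-\E F(S))=O(\sqrt{nk})=O(nN^{-1/2})$. Lemma~\ref{lem:random}(c) completes the proof.
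\end{proof}

These graphs have $d$-balanced profiles. So for fixed $d$ and $k,N\to\infty$, the expectation in Theorem~\ref{thm:main}(b) converges to exactly $1-2^{1-d}$ on them.

\subsection{Integrated Equilibria}

\begin{theorem}\label{thm:integrated}
For all $0<p\le\frac12$, $\tau\in[0,1]$, and $\varepsilon>0$, there is a sequence of graphs with two options per agent and $N\to\infty$ such that, if the agents are red independently with probability $p$, then with high probability there is an IAE, and hence an IBE, with $D\le\varepsilon$.
\end{theorem}
\begin{proof}
Take resources $q_0,\dots,q_j$. For $1\le i\le j$, let $M\binom{j-1}{i-1}$ agents have the options $q_{i-1}$ and $q_i$. Assign each red agent to her option with the higher index and each blue agent to her option with the lower index. As $M\to\infty$, all loads tend to infinity, and the red fraction of $q_i$ converges in probability to
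\[
\frac{p\binom{j-1}{i-1}}{p\binom{j-1}{i-1}+(1-p)\binom{j-1}{i}}=\frac{pi}{pi+(1-p)(j-i)}.
\]
This is strictly increasing in $i$, and perceived fractions differ from true ones by $o(1)$. So with high probability no agent has an improving move. Since binomial coefficients are unimodal, the dissimilarity index converges in probability to
\[
\frac1{2^j}\sum_{i=0}^j\left|\binom{j-1}{i-1}-\binom{j-1}{i}\right|
=\frac{1}{2^{j-1}}\binom{j-1}{\lfloor(j-1)/2\rfloor}=O(j^{-1/2}).
\]
For large $j$, this is less than $\varepsilon$.
\end{proof}

These graphs have $\kappa(G)=\frac12$. A planner who assigns agents by color can thus reach a stable and almost integrated profile on them, whereas the dynamics of Theorem~\ref{thm:main}(b) end with an expected index of at least $\frac12-o(1)$ from any $2$-balanced integrated start.

\section{Conclusion and Outlook}

We have shown that the Schelling Resource Selection Game produces segregation from integrated starts, and we have determined the least amount it produces. Under the assumptions of Theorem~\ref{thm:main}(b), no color-blind design of the catchment areas keeps the final expected index noticeably below $\kappa(G)$. Within the model, a measure that does better has to reduce the number of options or break one of these assumptions.

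Several cases remain open. We prove nothing at the critical point $\tau=p$, which includes the classic case $\tau=p=\frac12$. For $p<\tau<1-p$, and for the final equilibrium of impact-aware agents with $p<\frac12$, we obtain a positive constant but not a tight one. We also do not know whether the balance condition can be dropped. Our bounds are asymptotic, and the exponent $\frac1{20}$ is too weak for numerical predictions at realistic school sizes. Finally, it would be interesting to see whether a similar law holds with more than two colors or with capacity limits on the resources.

\begin{thebibliography}{99}
\small

\bibitem[Alimi et al.(2026)]{alimi}
M.~Alimi, M.~de~la Haye, P.~Lenzner, \v{S}.~Schierreich, A.~Skopalik, and M.~Wunderlich. An entropy potential for type-composition games. arXiv:2606.14428, 2026.

\bibitem[Barmpalias et al.(2014)]{barmpalias}
G.~Barmpalias, R.~Elwes, and A.~Lewis-Pye. Digital morphogenesis via Schelling segregation. In \emph{FOCS}, 2014.

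\bibitem[Brandt et al.(2012)]{brandt}
C.~Brandt, N.~Immorlica, G.~Kamath, and R.~Kleinberg. An analysis of one-dimensional Schelling segregation. In \emph{STOC}, 2012.

\bibitem[Bredereck et al.(2019)]{bredereck}
R.~Bredereck, E.~Elkind, and A.~Igarashi. Hedonic diversity games. In \emph{AAMAS}, 2019.

\bibitem[Burgess et al.(2005)]{burgess}
S.~Burgess, D.~Wilson, and R.~Lupton. Parallel lives? Ethnic segregation in schools and neighbourhoods. \emph{Urban Studies}, 42(7), 2005.

\bibitem[Chambolle and Darbon(2009)]{chambolle}
A.~Chambolle and J.~Darbon. On total variation minimization and surface evolution using parametric maximum flows. \emph{International Journal of Computer Vision}, 84(3), 2009.

\bibitem[Chauhan et al.(2018)]{chauhan}
A.~Chauhan, P.~Lenzner, and L.~Molitor. Schelling segregation with strategic agents. In \emph{SAGT}, 2018.

\bibitem[Duncan and Duncan(1955)]{duncan}
O.~D. Duncan and B.~Duncan. A methodological analysis of segregation indexes. \emph{American Sociological Review}, 20(2), 1955.

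\bibitem[Durrett and Zhang(2014)]{durrett}
R.~Durrett and Y.~Zhang. Exact solution for a metapopulation version of Schelling's model. \emph{PNAS}, 111(39), 2014.

\bibitem[Gadea Harder et al.(2023)]{ghkls}
J.~Gadea Harder, S.~Krogmann, P.~Lenzner, and A.~Skopalik. Strategic resource selection with homophilic agents. In \emph{IJCAI}, 2023. arXiv:2305.00843.

\bibitem[Grauwin et al.(2009)]{grauwin}
S.~Grauwin, E.~Bertin, R.~Lemoy, and P.~Jensen. Competition between collective and individual dynamics. \emph{PNAS}, 106(49), 2009.

\bibitem[Harris(1998)]{harris}
C.~Harris. On the rate of convergence of continuous-time fictitious play. \emph{Games and Economic Behavior}, 22(2), 1998.

\bibitem[Hofbauer and Sandholm(2009)]{hofbauer}
J.~Hofbauer and W.~H. Sandholm. Stable games and their dynamics. \emph{Journal of Economic Theory}, 144(4), 2009.

\bibitem[Immorlica et al.(2017)]{immorlica}
N.~Immorlica, R.~Kleinberg, B.~Lucier, and M.~Zadimoghaddam. Exponential segregation in a two-dimensional Schelling model with tolerant individuals. In \emph{SODA}, 2017.

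\bibitem[Krogmann et al.(2025)]{bakers}
S.~Krogmann, P.~Lenzner, and A.~Skopalik. The Bakers and Millers Game with restricted locations. In \emph{AAMAS}, 2025.

\bibitem[Massey and Denton(1988)]{massey}
D.~S. Massey and N.~A. Denton. The dimensions of residential segregation. \emph{Social Forces}, 67(2), 1988.

\bibitem[Sage and Flache(2021)]{sage}
L.~Sage and A.~Flache. Can ethnic tolerance curb self-reinforcing school segregation? A theoretical agent based model. \emph{Journal of Artificial Societies and Social Simulation}, 24(2):2, 2021.

\bibitem[Schelling(1971)]{schelling}
T.~C. Schelling. Dynamic models of segregation. \emph{Journal of Mathematical Sociology}, 1(2), 1971.

\bibitem[Stoica and Flache(2014)]{stoica}
V.~I. Stoica and A.~Flache. From Schelling to schools: A comparison of a model of residential segregation with a model of school segregation. \emph{Journal of Artificial Societies and Social Simulation}, 17(1):5, 2014.

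\bibitem[Young(1998)]{young}
H.~P. Young. \emph{Individual Strategy and Social Structure}. Princeton University Press, 1998.

\bibitem[Zeiler(2025)]{zeiler}
H.~Zeiler. Stability in single-peaked strategic resource selection games. arXiv:2505.06390, 2025.

\bibitem[Zhang(2004)]{zhang}
J.~Zhang. A dynamic model of residential segregation. \emph{Journal of Mathematical Sociology}, 28(3), 2004.

\end{thebibliography}

\end{document}
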